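# A Sign-Test Proof of the Finite-Sample Bound for Clipped SNIS Difficulty Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized importance sampling (SNIS) estimates how often a language model fails on a prompt from rollouts of earlier policies. Zhou et al. (2026) bound the error of this estimate under weight clipping. Their proof concentrates the numerator and denominator separately, perturbs their ratio, and then analyzes the bias of an intermediate target. We replace these stages with a sign test: the estimate lies below a threshold exactly when one sum of independent variables is negative. A one-line computation of that sum's mean, followed by Hoeffding's inequality, proves the full result under the same assumptions. The argument also reduces the sampling term by more than half and halves the failure probability.

## 1 Introduction

Difficulty-aware reinforcement learning needs a failure probability for each prompt while the policy keeps changing. DARE [1] estimates it by applying clipped SNIS to a replay buffer. The one formal result of that paper, the proposition *Finite-sample error of clipped SNIS difficulty estimation*, bounds the error by a sampling term plus a clipping term.

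The only earlier proof we know of is the original [1, Appendix B]. Its length has three sources: ❶ *Two quantities to concentrate.* The numerator and denominator each receive a two-sided bound. ❷ *A ratio to perturb.* Combining those bounds takes a perturbation inequality and a quantitative lower bound on the random denominator. ❸ *An intermediate target.* The estimate is first compared with a ratio of expectations, which a further calculation compares with the true difficulty.

All three disappear if we fix the desired error threshold first and then clear the denominator. This device is classical. It underlies Fieller's confidence sets [2] and the analysis of monotone estimating equations [3, 4], and Ferger [5] combines it with Hoeffding-type bounds. What we add is its application to this proposition, with the threshold chosen so that one expectation accounts for both clipping and sampling. Appendix A discusses earlier work further.

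We make two contributions:

1. **A simpler proof at full strength.** The complete argument (Appendix B) is a single one-sided tail bound and its mirror image. Its only external input is Hoeffding's inequality [6], which the original proof also uses.
2. **A sharper bound at no extra cost.** The same lines give better constants (Proposition 3.1), and neither resulting coefficient can be lowered (Section 4.2).

## 2 Preliminary Investigation

**Setting.** We keep the model of [1]. Fix a prompt and an estimation epoch. All probabilities are conditional on these, the current policy, the behavior policies, and the clipping rule.

Let $\pi$ be the current rollout distribution, and let the buffered rollouts be $O_k\sim\mu_k$ for $k=1,\dots,K$. Write $\mathbb E_k$ for expectation under $\mu_k$, and $\rho_k=d\pi/d\mu_k$ when $\pi\ll\mu_k$. The failure indicator is $Y=1-r$, where $r$ is the reward; we use only $0\le Y\le1$. The weights are arbitrary measurable functions with $0\le W_k\le C_w$. The difficulty, its estimate, and the mean weight error are

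$$
d=\mathbb E_\pi[Y],\qquad
\hat d=\frac{\sum_k W_k(O_k)\,Y(O_k)}{\sum_k W_k(O_k)},\qquad
\Delta=\frac1K\sum_{k=1}^K\mathbb E_k|\rho_k-W_k|.
$$

DARE uses log-clipping, for which $W_k=\min\{\max\{\rho_k,e^{-c}\},e^c\}$ and $C_w=e^c$.

**The cost of treating the two sums separately.** Two observations lead to the proof.

❶ **Comparison with a threshold is linear.** For a fixed $u$, the sum $\sum_k W_k(O_k)(Y(O_k)-u)$ is negative exactly when $\hat d$ is defined and $\hat d<u$. The size of the denominator plays no role.

❷ **Subtracting the threshold does not widen the range.** For $0\le u\le1$,

$$
-uC_w\;\le\; W_k\,(Y-u)\;\le\;(1-u)C_w. \tag{1}
$$

This interval has length $C_w$. Bounding $W_kY$ and $uW_k$ separately would give $(1+u)C_w$, because it ignores that they share a weight.

## 3 Method

### 3.1 Choosing the Threshold

We run the sign test at $u=d+t$. At $t=0$, the average of the summands has mean at most $\Delta$, since exact importance weights would give mean zero. If the average expected weight is at least $b_{\min}$, raising the threshold by $t$ lowers this mean by at least $t\,b_{\min}$. The choice $t=(\varepsilon+\Delta)/b_{\min}$ therefore leaves a margin of $\varepsilon$ for sampling noise.

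### 3.2 Finite-Sample Guarantee

**Proposition 3.1** (Error of clipped SNIS; proved in Appendix B). *In the setting of Section 2, let $O_1,\dots,O_K$ be independent, let $\pi\ll\mu_k$ for every $k$, and let $K^{-1}\sum_k\mathbb E_k[W_k]\ge b_{\min}>0$. Take $\delta\in(0,1)$ with*

$$
\varepsilon_\delta:=C_w\sqrt{\frac{\log(4/\delta)}{2K}}<b_{\min}.
$$

*Then, with probability at least $1-\delta/2$, the denominator of $\hat d$ is positive and*

$$
|\hat d-d|\;<\;\frac{\varepsilon_\delta+\Delta}{b_{\min}}. \tag{2}
$$

*In particular, with probability at least $1-\delta$,*

$$
|\hat d-d|\;\le\;\frac{2\varepsilon_\delta}{b_{\min}-\varepsilon_\delta}+\frac{1}{b_{\min}K}\sum_{k=1}^K\mathbb E_k|\rho_k-W_k|. \tag{3}
$$

*Under log-clipping, $\Delta=K^{-1}\sum_k\mathbb E_k\big[(\rho_k-e^c)_++(e^{-c}-\rho_k)_+\big]$.*

Inequality (3) and the last identity make up the proposition of Zhou et al. As in their statement, the behavior policies may differ and the weights may vanish.

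## 4 Comparison and Examples

Nothing in this section is needed for the proof.

### 4.1 Main Comparison

**The sign test removes stages of the argument.** Table 1 lists what each proof uses.

*Table 1: The two proofs, under identical assumptions.*

| | Zhou et al. [1] | Appendix B |
|---|---|---|
| External input | Hoeffding | Hoeffding |
| Tail bounds | Two two-sided | One one-sided, then symmetry |
| Quantitative bound on the random denominator | Needed | Not needed |
| Ratio perturbation inequality | Needed | Not needed |
| Intermediate target and its bias decomposition | Needed | Not needed |
| Sampling term | $2\varepsilon_\delta/(b_{\min}-\varepsilon_\delta)$ | $\varepsilon_\delta/b_{\min}$ |
| Failure probability | $\delta$ | $\delta/2$ |

### 4.2 Additional Investigations

Suppose that $|\hat d-d|\le(\alpha\varepsilon_\delta+\beta\Delta)/b_{\min}$ holds with probability at least $1-\delta$ under the assumptions of Proposition 3.1, for universal constants $\alpha,\beta>0$. Two examples show that $\alpha\ge1$ and $\beta\ge1$.

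**The sampling coefficient cannot be lowered.** Take $\mu_k=\pi$ and $W_k=C_w=b_{\min}=1$, and let $Y$ be a fair coin. Then $\Delta=0$. Fix a small $s>0$ and put $\delta=4e^{-2Ks^2}$, so that $\varepsilon_\delta=s$. Stirling's formula for the binomial tail gives

$$
\mathbb P(\hat d-d>\alpha s)=e^{-KI(\alpha s)+o(K)},
$$

where $I(x)=(\tfrac12+x)\log(1+2x)+(\tfrac12-x)\log(1-2x)=2x^2+O(x^4)$. If $\alpha<1$ and $s$ is small enough, then $I(\alpha s)<2s^2$. The probability then exceeds $\delta$ for large $K$.

**The clipping coefficient cannot be lowered.** Use log-clipping with $c>0$ on the outcome space $\{0,1\}$. Let $Y(o)=o$, $\pi(1)=p$, and $\mu_k(1)=p^2$. For small $p>0$, the weights are $W_k(1)=e^c$ and $W_k(0)=1/(1+p)$. Thus $\Delta=p-e^cp^2$, and we may take $b_{\min}=\mathbb E_k[W_k]=1-p+e^cp^2$. As $K\to\infty$ with $\delta$ fixed, $\varepsilon_\delta\to0$, while the law of large numbers gives

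$$
d-\hat d\;\longrightarrow\;p-\frac{e^cp^2}{b_{\min}}=(1-p)\frac{\Delta}{b_{\min}}.
$$

Hence $\beta\ge1-p$ for every small $p$.

**Small buffers remain out of reach.** With $c=4$ and $K=8$, we have $\varepsilon_\delta>16$ and $b_{\min}\le1+e^{-4}$. Neither (2) nor (3) is informative there. This agrees with the caution in [1] about large $c$.

## 5 Conclusion

The finite-sample guarantee for DARE's difficulty estimator follows from the sign of one weighted sum. Testing that sign directly at the desired threshold removes the ratio analysis and the intermediate target, and yields a sharper bound.

## Appendix A: Related Works

**Concentration of ratios.** A common approach controls a numerator and a denominator and joins the two bounds with a ratio inequality. It appears in particle smoothing [7], in high-probability bounds for SNIS [8, Theorem 8], and in confidence intervals for ratios of expectations [9]. The proof in [1] is of this kind, with an added bias calculation. Centering the numerator shortens the algebra, but still leaves two quantities to concentrate and a ratio inequality to prove. The product $(\rho_k-W_k)(d-Y)$ in our mean computation also appears at the end of the bias calculation in [1].

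**Inverting a linear test.** Fieller [2] obtains confidence sets for a ratio by testing linear combinations of its numerator and denominator, and von Luxburg and Franz [10] extend this beyond Gaussian data. Huber [3] and Catoni [4] locate the root of a monotone estimating function from its signs at fixed points. Our estimating function is $u\mapsto\sum_kW_k(O_k)(Y(O_k)-u)$.

The closest work in technique is Ferger's [5, Theorem 1], which gives Hoeffding-type bounds for convex M-estimators. That theorem assumes identically distributed data and centers at the population minimizer, which here would be the intermediate target. Pournaderi [11] similarly keeps importance weights inside the summands of one concentration inequality to study conformal coverage. We borrow the idea from this line of work but invoke none of its results.

## Appendix B: Proof of Proposition 3.1

We use Hoeffding's inequality [6, Theorem 2] in the following form. Let $X_1,\dots,X_K$ be independent, each confined to an interval of length $L>0$, with $K^{-1}\sum_k\mathbb E X_k\le-\varepsilon<0$. Then $\mathbb P(\sum_kX_k\ge0)\le e^{-2K\varepsilon^2/L^2}$. For $L=C_w$ and $\varepsilon=\varepsilon_\delta$, this bound equals $\delta/4$.

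*Proof.* Put $t=(\varepsilon_\delta+\Delta)/b_{\min}$, $u=d+t$, and $X_k=W_k(O_k)\,(Y(O_k)-u)$. Since $\mathbb E_k[\rho_k(Y-d)]=\mathbb E_\pi[Y-d]=0$ and $|Y-d|\le1$,

$$
\frac1K\sum_k\mathbb E X_k
=\frac1K\sum_k\Big(\mathbb E_k\big[(W_k-\rho_k)(Y-d)\big]-t\,\mathbb E_k[W_k]\Big)
\le\Delta-t\,b_{\min}=-\varepsilon_\delta .
$$

If $u\le1$, each $X_k$ lies in $[-uC_w,(1-u)C_w]$ by (1), so Hoeffding's inequality gives

$$
\mathbb P\Big(\sum_kX_k\ge0\Big)\le\frac\delta4. \tag{4}
$$

If $u>1$, this event requires every weight to vanish. Then (4) follows by applying the inequality instead to $-W_k(O_k)\in[-C_w,0]$, whose average mean is at most $-b_{\min}<-\varepsilon_\delta$.

Replacing $Y$ by $1-Y$ negates $Y-d$ and leaves $t$ unchanged. Applying (4) to both, we have with probability at least $1-\delta/2$

$$
\Big|\sum_kW_k(O_k)\,(Y(O_k)-d)\Big|\;<\;t\sum_kW_k(O_k).
$$

The strict inequality forces $\sum_kW_k(O_k)>0$, and dividing by this sum gives (2).

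Inequality (3) follows because $\varepsilon_\delta/b_{\min}\le2\varepsilon_\delta/(b_{\min}-\varepsilon_\delta)$. Under log-clipping, $|\rho_k-W_k|$ is the distance from $\rho_k$ to $[e^{-c},e^c]$, which is $(\rho_k-e^c)_++(e^{-c}-\rho_k)_+$. ∎
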